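# ADMISSIBILITY OF KERNEL ESTIMATORS: A BOUNDARY TEST FOR ASYMMETRIC KERNELS AND A STEIN EFFECT IN DIMENSION FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We ask when the asymptotic mean integrated squared error of a kernel estimator can be lowered for all smooth distributions at once. The competitors are all averages of non-random probability kernels, with no restriction on shape, smoothness, or dependence on the observation and the sample size. For distribution function estimators on $[0,\infty)$ with the usual second-order expansions of bias and variance, we find a necessary and sufficient condition for admissibility in this sense. The estimator must save as much variance as a uniform kernel and pass a test at each end of the support. The Birnbaum–Saunders kernel, the Weibull kernel and five other published asymmetric kernels fail the test, and an explicit replacement passes it. For densities on $\mathbb R^d$, the Epanechnikov estimator is admissible in the same sense if and only if $d\le4$. When $d\ge5$, a James–Stein shift of each observation lowers the leading term of the error for every density in the Sobolev space $H^2$.

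**Keywords:**

- *asymmetric kernels; asymptotic admissibility; boundary effects; cumulative distribution function; Stein effect.*

**AMS Subject Classification:**

- 62G05, 62G07, 62G20, 62C15.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent non-negative observations with distribution function $F$ and density $f$. The empirical distribution function $F_n$ can be smoothed with a kernel, as in Nadaraya [15], and Reiss [16] and Falk [9] showed that this reduces a second-order term of the risk. Among non-negative symmetric kernels, the best shape is known. It is the uniform kernel for distribution functions (Swanepoel [18], Jones [12]) and the parabolic kernel of Epanechnikov [8] for densities. Cline [7] characterized admissibility within the class of convolution density estimators, allowing signed kernels.

These results concern kernels that are the same at every point. The asymmetric kernels that Chen [4, 5] introduced against boundary effects change from point to point. Mombeni *et al.* [14] brought them to distribution function estimation, using the Birnbaum–Saunders (B-S) and Weibull kernels. Their simulations favoured the B-S kernel even for Weibull data, and they proposed trying further kernels. Lafaye de Micheaux and Ouimet [13] studied five more and found the B-S and lognormal kernels best overall in simulations.

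Examining kernels one at a time cannot tell us when the search is over. In this paper, we compare a given estimator with every estimator of the form

$$\hat F_n(x)=n^{-1}\sum_{i=1}^n K_n(x\mid X_i),\tag{1.1}$$

where each $K_n(\cdot\mid y)$ is a distribution function. For a given estimator with the usual expansion of the mean integrated squared error (MISE), Theorem 2.1 decides whether some competitor improves the second-order term without worsening it for any smooth distribution. Theorem 3.1 answers the corresponding first-order question for ordinary kernel density estimators. There the answer changes between dimensions four and five.

Several ideas have parametric precedents. Brown [2] linked admissibility to the recurrence of a diffusion, Ghosh and Sinha [10] gave an integral test for second-order admissibility with one real parameter, and our shift of the observations has the form of James and Stein [11]. In kernel smoothing, Chen [5] compared the integrated squared biases of his two gamma estimators for a general density, and Botev *et al.* [1] built kernels from diffusions. Samiuddin and El-Sayyad [17] and Choi and Hall [6] reduced bias by moving the observations in a direction that depends on the density or on an estimate of it. Our shifts are fixed in advance. We know of no earlier admissibility theorem that allows arbitrary probability kernels as competitors.

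Section 2 treats distribution functions and Section 3 treats densities. Section 4 applies the results to published kernels, and Section 5 concludes.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dx)$. For distribution functions, put $h=n^{-1/3}$ and define the normalized bias and variance saving by

$$B_nf=h^{-2}(E\hat F_n-F),\qquad V_n(f)=h^{-1}\int_0^\infty\{F(1-F)-\operatorname{Var}K_n(x\mid X_1)\}\,dx .$$

Then

$$\operatorname{MISE}(\hat F_n)=n^{-1}\int_0^\infty F(1-F)\,dx+n^{-4/3}D_n(f),\qquad D_n(f)=\|B_nf\|^2-V_n(f).\tag{1.2}$$

**Assumption 1.** The kernel $K_n(x\mid y)$ is non-random and measurable, and $K_n(\cdot\mid y)$ is the distribution function of a non-negative random variable. Any sequence (1.1) with this property is called a *kernel estimator*.

**Assumption 2.** Unless a larger class is named, $f$ belongs to the class $\mathcal F$ of densities with bounded support that are infinitely differentiable on $[0,\infty)$. The value $f(0)$ may be positive.

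**Assumption 3.** The estimator under examination is *regular*. This means that, for every $f\in\mathcal F$,

$$\|B_nf\|\to\|Bf\|,\qquad V_n(f)\to\int_0^\infty cf\,dx,\qquad\text{where } Bf=af'+bf.$$

Here $a>0$ and $b$ are infinitely differentiable on $(0,\infty)$ and square integrable on $(0,1)$. The function $c$ is continuous on $(0,\infty)$ and integrable on $(0,1)$.

A regular estimator has the limiting risk $R(f)=\|Bf\|^2-\int cf$. We call it **admissible** if every kernel estimator satisfying

$$\limsup_{n\to\infty}D_n(f)\le R(f)\quad\text{for all }f\in\mathcal F\tag{1.3}$$

also satisfies $D_n(f)\to R(f)$ for all $f\in\mathcal F$. Assumption 3 is not imposed on the competitor.

## 2. ADMISSIBILITY IN DISTRIBUTION FUNCTION ESTIMATION

For a regular estimator, define

$$\varphi(x)=\exp\Big(-\int_1^x \frac ba\Big),\qquad w=a\varphi,\qquad c_*=(2a/3)^{1/2}.$$

Thus $Bf=w\,(f/\varphi)'$, and the leading bias vanishes where $f$ is proportional to $\varphi$. We shall prove that admissibility is equivalent to the following three conditions:

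- **(A)** $c=c_*$;
- **(B)** $\int_1^\infty w^{-2}\,dx=\infty$;
- **(C)** $\int_0^1w^{-2}\,dx=\infty$, or $\varphi$ is bounded on $(0,1)$.

### 2.1. Asymptotic properties of an arbitrary kernel estimator

Let $\mathcal D$ be the space of infinitely differentiable functions on $[0,\infty)$ with bounded support. Let $\mathcal D_+$ be the cone of its non-negative members, and put $m(f)=\int f$. We extend $B_n$ linearly to $\mathcal D$ by

$$B_nf(x)=h^{-2}\int\{K_n(x\mid y)-\mathbf 1(y\le x)\}f(y)\,dy ,$$

and we extend $V_n$ to $\mathcal D_+$ by $V_n(tf)=tV_n(f)$ for $t\ge0$. Under $E_y$, the variable $Y$ has distribution function $K_n(\cdot\mid y)$. For $0<\delta\le1$, put

$$A_{n,\delta}(y)=\frac{E_y\{(Y-y)^2\mathbf 1(|Y-y|\le\delta)\}}{2h^2},\qquad J_n(f)=h^{-2}\int E_y\min\{(Y-y)^2,1\}\,f(y)\,dy .$$

The first lemma bounds the variance saving by the spread of the kernel. It is a local form of the optimality of the uniform kernel.

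**Lemma 2.1.** *If $f\in\mathcal D_+$ is supported in $[0,M]$, then*

$$V_n(f)\le\int(2A_{n,\delta}/3)^{1/2}f\,dy+hM\delta^{-2}J_n(f)+hM^{1/2}\|B_nf\|.$$

**Proof:** We may assume $m(f)=1$. With $\beta=h^2B_nf$ and $K=K_n(x\mid X_1)$, we have

$$F(1-F)-\operatorname{Var}K=E\{K(1-K)\}-\beta(1-2F-\beta).\tag{2.1}$$

The left side is non-positive for $x>M$. Since $|1-2F-\beta|\le1$, the last term contributes at most $h^2M^{1/2}\|B_nf\|$ to the integral over $[0,M]$.

Fix $y$. Let $Y'=Y$ if $|Y-y|\le\delta$ and $Y'=y$ otherwise, and let $H$ be the distribution function of $Y'$. Put $t=|H(x)-\mathbf 1(y\le x)|$ and $\lambda=|x-y|/\ell$, where $\ell>0$. Then

$$H(1-H)=t(1-t)\le\lambda t+\tfrac14(1-\lambda)_+^2 .$$

Integration gives $\int H(1-H)\le E_y(Y'-y)^2/(2\ell)+\ell/6$. The infimum over $\ell$ is $h\{2A_{n,\delta}(y)/3\}^{1/2}$.

Finally, $|H-K_n(\cdot\mid y)|\le P_y(|Y-y|>\delta)$, and the integral of this probability against $f$ is at most $h^2\delta^{-2}J_n(f)$. Since $t(1-t)$ is 1-Lipschitz on $[0,1]$, the lemma follows. □

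The second lemma shows that the bias determines the spread. It is the *carré du champ* identity of Markov operator theory, written in terms of $B_n$.

**Lemma 2.2.** *If $f\in\mathcal D$ and $\chi'\in\mathcal D$, then*

$$\frac1{2h^2}\int E_y\{\chi(Y)-\chi(y)\}^2f(y)\,dy=\langle\chi',\,B_n(\chi f)-\chi B_nf\rangle .$$

**Proof:** Fubini's theorem gives $h^{-2}\int\{E_y\chi(Y)-\chi(y)\}f(y)\,dy=-\langle\chi',B_nf\rangle$. Apply this to the pairs $(\chi^2,f)$ and $(\chi,\chi f)$, and use

$$\{\chi(Y)-\chi(y)\}^2=\chi^2(Y)-\chi^2(y)-2\chi(y)\{\chi(Y)-\chi(y)\}.\qquad\square$$

To avoid repeated extraction of subsequences, we write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on the positive integers. Bounded real sequences have such limits, and bounded sequences in $L^2$ have weak ones. A real sequence converges if it has the same limit along every free ultrafilter.

**Lemma 2.3.** *Suppose that a kernel estimator satisfies (1.3). Then the weak limit $\tilde Bf=\operatorname{Lim}B_nf$ exists for every $f\in\mathcal D$. Moreover, there are Radon measures $A$ and $G$ on $[0,\infty)$ such that, for $f\in\mathcal D_+$ and $\chi'\in\mathcal D$,*

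$$\operatorname{Lim}V_n(f)\le\int f\,dG,\tag{2.2}$$

$$\|\tilde Bf\|^2-m(f)\int f\,dG\le\|Bf\|^2-m(f)\int cf\,dx,\tag{2.3}$$

$$\int\chi'^2f\,dA\le\langle\chi',\,\tilde B(\chi f)-\chi\tilde Bf\rangle.\tag{2.4}$$

*These measures satisfy $G(\{0\})=0$ and, on $(0,\infty)$,*

$$c_*\,dx-dG\ \ge\ (6a)^{-1/2}(a\,dx-dA)\ \ge\ 0.\tag{2.5}$$

**Proof:** *Boundedness.* Let $f\in\mathcal D_+$ be supported in $[0,M]$. Take a non-decreasing $\chi$ with $\chi'\in\mathcal D$ and $\chi(x)=1+x$ on $[0,M+1]$. Put $N_n=\|B_nf\|+\|B_n(\chi f)\|$, which is finite for large $n$ by (1.3).

Lemma 2.2 gives $J_n(f)\le CN_n$, and clearly $J_n(\chi f)\le CJ_n(f)$. Apply (1.3) and Lemma 2.1, with $\delta=1$, to the normalizations of $f$ and $\chi f$. We obtain $N_n^2\le C(1+N_n)$ for large $n$. Hence $\|B_nf\|$ and $J_n(f)$ are eventually bounded. Since $\mathcal D=\mathcal D_+-\mathcal D_+$, the linear map $\tilde B$ is defined on all of $\mathcal D$.

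*The measures.* For $f\in\mathcal D_+$, define

$$\int f\,dA=\lim_{\delta\downarrow0}\operatorname{Lim}\int A_{n,\delta}f\,dy,\qquad\int f\,dG=\lim_{\delta\downarrow0}\operatorname{Lim}\int(2A_{n,\delta}/3)^{1/2}f\,dy .$$

The limits in $\delta$ are monotone and finite. They extend to positive linear functionals on $\mathcal D$, and so define Radon measures. Lemma 2.1 gives (2.2). Together with (1.3) and the weak lower semicontinuity of the norm, this gives (2.3). For $|Y-y|\le\delta$ we have

$$\{\chi(Y)-\chi(y)\}^2\ge\{\chi'(y)^2-C\delta\}(Y-y)^2 ,$$

so Lemma 2.2 gives (2.4).

*The competitor cannot smooth more.* Take $\zeta\in C_c^\infty(0,\infty)$, and put $\chi_1=\zeta\cos\lambda x$ and $\chi_2=\zeta\sin\lambda x$. Choose $f_0\in\mathcal D_+$ with $f_0\ge|\zeta|/a$. The function $f_0+\chi_j/a$ lies between $0$ and $2f_0$. Applying (2.3) to it gives

$$\|\tilde B(\chi_j/a)\|\le\|B(\chi_j/a)\|+C\le\|\chi_j'\|+C',$$

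with constants that do not depend on $\lambda$.

Now use (2.4) with $\chi=\chi_j$ and with an $f$ equal to $1/a$ on the support of $\zeta$. Since $\chi_1'^2+\chi_2'^2=\lambda^2\zeta^2+\zeta'^2$, summing over $j$ yields

$$\lambda^2\int\zeta^2a^{-1}\,dA\le\lambda^2\int\zeta^2\,dx+O(\lambda).$$

Letting $\lambda\to\infty$ proves $dA\le a\,dx$ on $(0,\infty)$.

Lastly, the inequality $(2s/3)^{1/2}\le s/\ell+\ell/6$ gives $dG\le\ell^{-1}dA+(\ell/6)\,dx$ wherever $\ell$ is a smooth positive function. Large constant values of $\ell$ show that $G(\{0\})=0$. The choice $\ell=(6a)^{1/2}$ gives (2.5). □

Applying (2.2) and (2.5) to the regular estimator itself shows that we always have

$$c\le c_*.\tag{2.6}$$

The next lemma shows that this bound is attained.

**Lemma 2.4.** *For any $a,b$ as in Assumption 3, there is a regular kernel estimator with coefficients $(a,b,c_*)$.*

**Proof:** Take $\eta\in C_c^\infty(0,\infty)$ with $0\le\eta\le1$. Put $\ell=\eta(6a)^{1/2}$ and $\mu=(\eta^2a)'-\eta^2b$, and let

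$$Y=y+h\ell(y)U+h^2\mu(y),$$

where $U$ is uniform on $[-1,1]$. For small $h$ and every value of $U$, the map $y\mapsto Y$ is an increasing diffeomorphism of $[0,\infty)$. It is the identity outside the support of $\eta$, and its inverse at $x$ is

$$x-h\ell U+h^2(\ell\ell'U^2-\mu)+O(h^3).$$

Taylor's formula for $F$ therefore gives

$$B_nf=\tfrac16\ell^2f'+(\tfrac13\ell\ell'-\mu)f+O(h)=\eta^2Bf+O(h),$$

uniformly in $x$, and $B_nf$ vanishes outside the support of $\eta$. Also $\int K_n(1-K_n)\,dx=h\ell(y)/3$, so (2.1) gives $V_n(f)=\int\eta c_*f+O(h)$.

Both remainders are at most $C_\eta h\sup(|f|+|f'|+|f''|)$. Let $\eta=\eta_n$ increase to $1$ so slowly that the construction is valid for large $n$ and $C_{\eta_n}h\to0$, with $C_\eta$ also bounding the $L^2$ norm of the first remainder. Dominated convergence completes the proof. □

### 2.2. The role of the boundary points

Conditions (B) and (C) decide whether $\varphi$ can be approximated by members of $\mathcal D_+$ with negligible bias.

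**Lemma 2.5.** *If (B) and (C) hold, there are $f_k\in\mathcal D_+$ such that $f_k=\varphi$ on $[1/k,k]$ and $\|Bf_k\|\to0$.*

**Proof:** Let $S'=w^{-2}$. Let $\theta\ge0$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $x\ge k$, put

$$f_k(x)=\varphi(x)\,\theta\big(\{S(x)-S(k)\}/k\big).$$

By (B), this vanishes for large $x$. A change of variables gives $\int_k^\infty(Bf_k)^2=\|\theta'\|^2/k$. If $\int_0^1w^{-2}=\infty$, the same construction works on $(0,1/k]$.

If instead $\varphi$ is bounded on $(0,1)$, use $\varphi(\max\{x,r\})$ on $[0,1/k]$, where $r=1/(2k)$. Its contribution to $\|Bf_k\|^2$ is $\varphi(r)^2\int_0^rb^2$, which tends to zero. Smoothing the corner at $r$ changes this contribution by an arbitrarily small amount. □

When a test fails, the substitution behind Hardy's inequality produces a smaller bias.

**Lemma 2.6.** *If (B) fails, put $S(x)=\int_x^\infty w^{-2}$. If (B) holds and (C) fails, put $S(x)=\int_0^xw^{-2}$. In either case, $b_1=b-aS'/(2S)$ is square integrable on $(0,1)$ and, for every $f\in\mathcal D$,*

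$$\|af'+b_1f\|^2\le\|Bf\|^2-\frac14\int_0^\infty\Big(\frac f{\varphi wS}\Big)^2dx.$$

**Proof:** Put $g=f/\varphi$ and $\sigma=w^2S'$, so that $\sigma=-1$ in the first case and $\sigma=1$ in the second. Expanding the square gives

$$(af'+b_1f)^2=\Big(wg'-\frac{wgS'}{2S}\Big)^2=(Bf)^2-\frac{g^2}{4w^2S^2}-\frac\sigma2\Big(\frac{g^2}S\Big)'.$$

Integration over $[r,\infty)$ leaves the boundary term $\sigma g(r)^2/\{2S(r)\}$. In the first case this term is non-positive.

In the second case, $(1/\varphi)'=b/w$ is integrable on $(0,1)$. Hence $1/\varphi$ has a limit at zero, and the limit is $0$ because $\varphi$ is unbounded. Thus $g(0+)=0$, and the Cauchy–Schwarz inequality gives $g(r)^2/S(r)\le\int_0^r(Bf)^2\to0$.

Letting $r\downarrow0$ proves the inequality. Taking $f=1$ on $[0,1]$ shows that $b_1$ is square integrable there. □

### 2.3. The admissibility criterion

We need one fact about operators, which is used again in Section 3.

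**Lemma 2.7.** *Let $T$ be a linear contraction of a real Hilbert space, and let $H_0$ be a closed subspace. Let $W$ be a bounded, positive, self-adjoint operator on $H_0$ with bounded inverse. If $\langle Wu,Tu-u\rangle\ge0$ for all $u\in H_0$, then $Tu=u$ on $H_0$.*

**Proof:** Let $T_0$ be the restriction of $T$ to $H_0$ followed by the orthogonal projection onto $H_0$. Put $N=T_0-I$ and $|u|_W^2=\langle Wu,u\rangle$. The hypothesis implies

$$|T_0u|_W^2\ge|u|_W^2+|Nu|_W^2 .$$

In particular, $T_0$ does not decrease $|\cdot|_W$. Since $N$ commutes with $T_0$,

$$|T_0^ku|_W^2\ge\sum_{j<k}|T_0^jNu|_W^2\ge k|Nu|_W^2 .$$

The left side is bounded in $k$, so $T_0u=u$. As $\|Tu\|\le\|u\|$, the component of $Tu$ orthogonal to $H_0$ is zero. □

**Theorem 2.1.** *Under Assumptions 1–3, a kernel estimator is admissible if and only if (A), (B) and (C) hold. If (B) or (C) fails, there is a regular kernel estimator whose limiting risk is strictly smaller for every $f\in\mathcal F$.*

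**Proof:** If (B) or (C) fails, apply Lemma 2.4 to $(a,b_1)$. By Lemma 2.6 and (2.6), the resulting estimator is strictly better for every $f\in\mathcal F$. If (A) fails, apply Lemma 2.4 to $(a,b)$. By (2.6), this estimator is never worse and is better for some $f$.

Now assume (A), (B) and (C), and consider any competitor satisfying (1.3). Inequality (2.3) becomes

$$\|\tilde Bf\|^2+m(f)\int f\,(c_*\,dx-dG)\le\|Bf\|^2,\qquad f\in\mathcal D_+,\tag{2.7}$$

and both terms on the left are non-negative. Insert the functions $f_k$ of Lemma 2.5. Their masses are bounded away from zero, so $\|\tilde Bf_k\|\to0$ and $dG=c_*\,dx$. By (2.5), it follows that $dA=a\,dx$ on $(0,\infty)$.

For $u\in C_c^\infty(0,\infty)$, put $g(x)=\int_0^xu/w$ and $t=\sup|g|$. For any $f\in\mathcal D_+$, the function $e_k=f+(g+t)f_k$ belongs to $\mathcal D_+$, and

$$Be_k=Bf+(g+t)Bf_k+af_kg'\longrightarrow Bf+u\quad\text{in }L^2 .$$

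By (2.7), $\|\tilde Be_k\|\le\|Be_k\|$. Hence the sequence $\tilde B(gf_k)$ is bounded. Let $Tu$ be its weak limit along the ultrafilter. Then $T$ is linear, and

$$\|\tilde Bf+Tu\|\le\|Bf+u\|.\tag{2.8}$$

Taking $f=0$ shows that $T$ extends to a contraction of $L^2$. By continuity, (2.8) then holds for all $u\in L^2$.

Next apply (2.4) with $\chi=g$ and $f=f_k$, and pass to the limit in $k$. Since $g'=u/w$ and $\varphi\,dA=w\,dx$, we obtain

$$\langle u/w,\,u\rangle\le\langle u/w,\,Tu\rangle .$$

For a compact interval $I\subset(0,\infty)$, this inequality extends by continuity to $L^2(I)$. Lemma 2.7, with $W$ equal to multiplication by $1/w$, gives $Tu=u$ on $L^2(I)$. Therefore $T$ is the identity.

Taking $u=-Bf$ in (2.8) now gives $\tilde Bf=Bf$ for every $f\in\mathcal D_+$. For $f\in\mathcal F$, (2.2) yields

$$\operatorname{Lim}D_n(f)\ge\|\tilde Bf\|^2-\int f\,dG=R(f).$$

The ultrafilter was arbitrary, so this and (1.3) give $D_n(f)\to R(f)$. □

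**Remark 2.1.** Among regular estimators, the conclusion survives when the bandwidth constant is tuned to each $f$. Multiplying the spread of the kernel by $t$ corresponds to the coefficients $(t^2a,t^2b,tc)$, so the best gain is

$$\operatorname{Gain}(f)=\sup_{t>0}\Big\{t\int cf-t^4\|Bf\|^2\Big\}=\frac34\Big\{\frac{(\int cf)_+^4}{4\|Bf\|^2}\Big\}^{1/3}.\tag{2.9}$$

The improvements in Theorem 2.1 clearly carry over to (2.9). Conversely, suppose that (A)–(C) hold and that a regular estimator with coefficients $(a_1,b_1,c_1)$ has at least the same gain on $\mathcal F$. Then, for non-zero $f\in\mathcal D_+$, we have $\int c_1f>0$ and

$$\Big(\int c_1f\Big)^2\|Bf\|\ge\Big(\int cf\Big)^2\|a_1f'+b_1f\|.$$

Add to $f$ a bump of unit height and vanishing width at $x_0$, and then concentrate $f$ at $x_1$. This gives $c_1(x_1)^2a(x_0)\ge c(x_1)^2a_1(x_0)$ for all $x_0,x_1>0$. By (2.6) and (A), $a_1/a$ is constant. After rescaling, $a_1=a$, $c_1=c$ and $\|a_1f'+b_1f\|\le\|Bf\|$. Lemma 2.4 and Theorem 2.1 force equality, so the two gains coincide.

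## 3. ADMISSIBILITY IN DENSITY ESTIMATION

In this section the observations lie in $\mathbb R^d$ and $h=n^{-1/(d+4)}$. A *kernel density estimator* is any sequence

$$\hat f_n(x)=n^{-1}\sum_{i=1}^nk_n(x\mid X_i),$$

where $k_n$ is non-random and measurable and each $k_n(\cdot\mid y)$ is a probability density. Admissibility is defined as in Section 1, with $D_n$ replaced by

$$M_n(f)=h^{-4}E\|\hat f_n-f\|^2$$

and with $\mathcal F$ replaced by the densities in $C_c^\infty(\mathbb R^d)$. It now concerns the leading term of the MISE.

Let $K$ be a square integrable probability density with mean zero and covariance matrix $2\alpha I$, and put

$$\hat f_K(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

The bandwidth constant is absorbed in $K$. Any other non-singular covariance matrix reduces to this case by a linear change of coordinates. We write $H^2$ for the space of functions whose weak derivatives of orders $0$, $1$ and $2$ are square integrable.

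### 3.1. Asymptotic properties of the shifted estimator

For $\tau\ge0$ and $r_0>0$, let $\hat f_{K,\tau}$ be the estimator $\hat f_K$ computed from the shifted observations

$$X_i^*=\Big(1-\frac{\tau\alpha h^2}{r_0^2+|X_i|^2}\Big)X_i.\tag{3.1}$$

This is a kernel density estimator, and $\hat f_{K,0}=\hat f_K$. Write $\rho=r_0^2+|x|^2$ and $v(x)=x/\rho$.

**Lemma 3.1.** *For every density $f\in H^2$, the estimator $\hat f_{K,\tau}$ satisfies*

$$M_n(f)\to\alpha^2\|\Delta f+\tau\operatorname{div}(vf)\|^2+\|K\|^2 .$$

**Proof:** The field $v$ and all its derivatives are bounded. Hence $y\mapsto y-sv(y)$ is a diffeomorphism for small $s$. The density $f_s$ of $X_1-sv(X_1)$ satisfies $(f_s-f)/s\to\operatorname{div}(vf)$ in $L^2$. For $f\in C_c^\infty$ this follows from the change of variables formula, and it extends to $H^1$ by the bound $\|f_s-f\|\le Cs\|f\|_{H^1}$.

Let $K_h=h^{-d}K(\cdot/h)$. Plancherel's theorem and dominated convergence give $h^{-2}(K_h*f-f)\to\alpha\Delta f$ in $L^2$. With $s=\tau\alpha h^2$, the bias is $K_h*(f_s-f)+(K_h*f-f)$. The integrated variance is $n^{-1}h^{-d}\|K\|^2+O(n^{-1})$. The lemma follows. □

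**Lemma 3.2.** *If $d\ge5$ and $0<\tau\le d-4$, then $\|\Delta f+\tau\operatorname{div}(vf)\|<\|\Delta f\|$ for every non-zero $f\in H^2$.*

**Proof:** The Jacobian matrix and the divergence of $v$ are

$$Dv=\frac I\rho-\frac{2xx^\top}{\rho^2},\qquad q=\frac{d-2}\rho+\frac{2r_0^2}{\rho^2}.$$

Integration by parts gives the following identities for $f\in C_c^\infty$, and they extend to $H^2$ by continuity:

$$2\langle\Delta f,v\cdot\nabla f\rangle=\int\nabla f^\top(qI-2Dv)\nabla f,\tag{3.2}$$

$$2\langle\Delta f,qf\rangle=-2\int q|\nabla f|^2+\int f^2\Delta q,\qquad\|\operatorname{div}(vf)\|^2=\int(v\cdot\nabla f)^2-\int f^2\,v\cdot\nabla q .$$

Consequently,

$$\|\Delta f+\tau\operatorname{div}(vf)\|^2-\|\Delta f\|^2=-\tau\int\nabla f^\top\Sigma\,\nabla f+\tau\int f^2(\Delta q-\tau v\cdot\nabla q),\tag{3.3}$$

where

$$\Sigma=2Dv+qI-\tau vv^\top=\Big(\frac d\rho+\frac{2r_0^2}{\rho^2}\Big)I-(4+\tau)\frac{xx^\top}{\rho^2}.$$

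The matrix $\Sigma$ is positive definite, because $4+\tau\le d$ and $|x|^2<\rho$. Direct differentiation gives

$$(\Delta-\tau v\cdot\nabla)\rho^{-j}=2j\rho^{-j-1}\{(2j+2+\tau)|x|^2/\rho-d\}.$$

This is at most $-2dr_0^2\rho^{-3}$ for $j=1$ and at most $8\rho^{-3}$ for $j=2$. Therefore

$$\Delta q-\tau v\cdot\nabla q\le-2(d-4)(d+2)\,r_0^2\rho^{-3}<0,$$

and the right side of (3.3) is negative. □

### 3.2. The Epanechnikov estimator in dimensions one to four

Let $K_E(z)=\omega(r_E^2-|z|^2)_+$ be the Epanechnikov density, with $\omega$ and $r_E$ chosen so that its covariance matrix is $2\alpha I$. Then $\|K_E\|^2=\omega(r_E^2-2d\alpha)$. Every square integrable probability density $k$ therefore satisfies

$$\|k\|^2=\|K_E\|^2+\|k-K_E\|^2+2\omega\Big\{2d\alpha-\int\min(|z|^2,r_E^2)\,k(z)\,dz\Big\}.\tag{3.4}$$

**Lemma 3.3.** *If $d\le4$, the estimator $\hat f_{K_E}$ is admissible.*

**Proof:** Suppose that a competitor satisfies $\limsup M_n(f)\le\alpha^2\|\Delta f\|^2+\|K_E\|^2$ for all densities $f\in C_c^\infty$. Under $E_y$, let $Y$ have density $k_n(\cdot\mid y)$. Define the linear map

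$$L_nf=h^{-2}\Big\{\int k_n(\cdot\mid y)f(y)\,dy-f\Big\}.$$

For a density $f$ we have $\|L_nf\|^2\le M_n(f)$. Hence the weak limit $\tilde Lf=\operatorname{Lim}L_nf$ exists for all $f\in C_c^\infty$. For densities we also have

$$M_n(f)=\|L_nf\|^2+\int h^d\|k_n(\cdot\mid y)\|^2f(y)\,dy-h^d\|f+h^2L_nf\|^2,\tag{3.5}$$

and the last term tends to zero.

*The spread of the kernel.* As in Lemma 2.2, for $\chi,f\in C_c^\infty$,

$$\frac1{2h^2}\int E_y\{\chi(Y)-\chi(y)\}^2f(y)\,dy=\tfrac12\langle\chi^2,L_nf\rangle-\langle\chi,L_n(\chi f)\rangle.\tag{3.6}$$

Let $f\ge0$. Take $\chi_0\in C_c^\infty$ equal to $1$ on the support of $f$, and put $\chi_j=x_j\chi_0$ for $1\le j\le d$. For $y$ in that support and every $x$,

$$\min(|x-y|^2,1)\le C\sum_{j=0}^d\{\chi_j(x)-\chi_j(y)\}^2 .$$

This is immediate if $\chi_0(x)\le1/2$. Otherwise it follows from $\chi_0(x)(x_j-y_j)=\chi_j(x)-\chi_j(y)-y_j\{\chi_0(x)-1\}$. Thus (3.6) gives

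$$\int E_y\min(|Y-y|^2,1)f(y)\,dy=O(h^2).\tag{3.7}$$

As in Lemma 2.3, we can now define a measure $A$ with values in the positive semidefinite matrices by

$$\int f\,dA=\lim_{\delta\downarrow0}\operatorname{Lim}\frac1{2h^2}\int E_y\{(Y-y)(Y-y)^\top\mathbf 1(|Y-y|\le\delta)\}f(y)\,dy .$$

Taylor's formula and (3.6) give, for $f\ge0$,

$$\int f\,\nabla\chi^\top dA\,\nabla\chi\le\tfrac12\langle\chi^2,\tilde Lf\rangle-\langle\chi,\tilde L(\chi f)\rangle.\tag{3.8}$$

Apply (3.4) to the density of $(Y-y)/h$. By (3.7), the event $|Y-y|>\delta$ contributes $O(h^2)$ to the truncated moment after integration against $f$. Hence (3.5) gives, for densities $f\in C_c^\infty$,

$$\operatorname{Lim}M_n(f)\ge\|\tilde Lf\|^2+\|K_E\|^2+4\omega\int f\operatorname{tr}(\alpha I\,dx-dA).\tag{3.9}$$

By the hypothesis and homogeneity, every non-negative $f\in C_c^\infty$ satisfies

$$\|\tilde Lf\|^2+4\omega\,m(f)\int f\operatorname{tr}(\alpha I\,dx-dA)\le\alpha^2\|\Delta f\|^2.\tag{3.10}$$

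*The competitor cannot smooth more.* Take $\zeta\in C_c^\infty$ and a unit vector $e$. Let $\chi$ be $\zeta\cos(\lambda e\cdot x)$ or $\zeta\sin(\lambda e\cdot x)$. Apply (3.10) to $f_0+\chi$, where $f_0\in C_c^\infty$ and $f_0\ge|\zeta|$. This gives

$$\|\tilde L\chi\|\le\alpha\|\Delta\chi\|+C\le\alpha\lambda^2\|\chi\|+O(\lambda).$$

Use (3.8) with $f=1$ on the support of $\zeta$, and sum over the two choices of $\chi$. Dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $\int\zeta^2\,e^\top dA\,e\le\alpha\|\zeta\|^2$. Thus $dA\le\alpha I\,dx$, and both terms on the left of (3.10) are non-negative.

*The use of $d\le4$.* With $\theta$ as in Lemma 2.5 and $k\ge2$, put $f_k(x)=\theta(\log|x|/\log k-1)$. Then $f_k=1$ for $|x|\le k$ and $f_k=0$ for $|x|\ge k^2$. Moreover,

$$\|\Delta f_k\|^2\le\frac C{\log^2k}\int_k^{k^2}r^{d-5}\,dr\le\frac C{\log k}.$$

Inserting $f_k$ in (3.10) shows that $\|\tilde Lf_k\|\to0$ and $dA=\alpha I\,dx$.

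Let $g\in C_c^\infty$ have arbitrary sign. Apply (3.10) to $g+f_k\sup|g|$, and apply (3.8) with $\chi=g$ and $f=f_k$. Letting $k\to\infty$ yields

$$\|\tilde Lg\|\le\alpha\|\Delta g\|,\qquad\alpha\|\nabla g\|^2\le-\langle g,\tilde Lg\rangle .$$

The set $\Delta C_c^\infty$ is dense in $L^2$. By the first inequality, the rule $T(\alpha\Delta g)=\tilde Lg$ therefore defines a contraction of $L^2$. The second inequality says that $\langle-g,(T-I)\Delta g\rangle\ge0$, and this extends to $g\in H^2$ by continuity.

Let $H_0$ consist of the functions whose Fourier transforms vanish outside an annulus $\{1/j\le|\xi|\le j\}$. Lemma 2.7, with $W=(-\Delta)^{-1}$, shows that $T$ is the identity on $H_0$. The union of these subspaces is dense, so $\tilde L=\alpha\Delta$. Inequality (3.9) now reads $\operatorname{Lim}M_n(f)\ge\alpha^2\|\Delta f\|^2+\|K_E\|^2$. Since the ultrafilter was arbitrary, the lemma follows. □

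**Theorem 3.1.** *Let $K$ be a square integrable probability density on $\mathbb R^d$ with mean zero and covariance matrix $2\alpha I$. Then $\hat f_K$ is admissible among all kernel density estimators if and only if $K=K_E$ and $d\le4$.*

*If $d\ge5$, $0<\tau\le d-4$ and $r_0>0$, then every density $f\in H^2$ satisfies*

$$\lim_{n\to\infty}\frac{\operatorname{MISE}(\hat f_{K,\tau})}{\operatorname{MISE}(\hat f_K)}<1 .$$

**Proof:** Lemmas 3.1 and 3.2 give the last assertion, and hence inadmissibility for $d\ge5$. If $K\ne K_E$, then (3.4) gives $\|K\|>\|K_E\|$, so $\hat f_{K_E}$ is better than $\hat f_K$ by Lemma 3.1. The remaining case is Lemma 3.3. □

**Remark 3.1.** In dimension four, it matters that each kernel integrates to one. Consider the non-negative but unnormalized estimator $\hat f_K(x-\tau\alpha h^2v(x))$. As in Lemma 3.1, its limiting risk is $\alpha^2\|\Delta f-\tau v\cdot\nabla f\|^2+\|K\|^2$. By (3.2),

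$$\|\Delta f\|^2-\|\Delta f-\tau v\cdot\nabla f\|^2=\tau\int\Big(\frac{d-4}\rho+\frac{2r_0^2}{\rho^2}\Big)|\nabla f|^2+\tau(4-\tau)\int(v\cdot\nabla f)^2 .$$

This is positive when $d\ge4$ and $0<\tau\le4$.

## 4. ILLUSTRATION WITH PUBLISHED KERNELS

### 4.1. Kernels on the half-line

Table 1 applies Theorem 2.1 to the seven estimators of [13, 14], using the expansions given there. Each has the form $\hat F_n(x)=E\{F_n(T_x)\mid X_1,\dots,X_n\}$ with $T_x$ stochastically increasing to infinity in $x$, so Assumption 1 holds. Each can be strictly improved for every $f\in\mathcal F$.

**Table 1:** The boundary tests. The functions are given up to constant factors.

| Kernel | $Bf$ | $\varphi$ | $w$ | Outcome |
|---|---|---|---|---|
| Weibull, inverse gamma, inverse Gaussian, reciprocal inverse Gaussian | $x^2f'$ | $1$ | $x^2$ | (B) fails |
| B-S, lognormal | $x^2f'+xf$ | $x^{-1}$ | $x$ | (B) fails |
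| Gamma | $xf'+2f$ | $x^{-2}$ | $x^{-1}$ | (C) fails |
| Estimator (4.1) below | $x^2f'+\frac32xf$ | $x^{-3/2}$ | $x^{1/2}$ | (B) and (C) hold |

By contrast, consider the boundary kernel estimator of Tenreiro [19] that averages $F_n$ uniformly over $[x-r,x+r]$, where $r=\min(x,th)$ and $t>0$. Taylor's formula and (2.1) give $a=t^2/6$, $b=0$ and $c=t/3$. Conditions (A)–(C) hold, so this estimator is admissible.

Among biases proportional to $x^2f'+\kappa xf$, only $\kappa=3/2$ passes both tests. This leads to the estimator

$$\hat F^*_n(x)=n^{-1}\sum_{i=1}^n\Big[\frac12+\frac{(x/X_i)^{1/2}-1}{th}\Big]_0^1,\qquad 0<th<2,\tag{4.1}$$

where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. Like the B-S estimator, it is a continuous distribution function, vanishes at zero, and is scale equivariant.

**Proposition 4.1.** *The estimator (4.1) is admissible for every $t>0$. Suppose, more generally than in Assumption 2, that $EX_1<\infty$, that $f$ is locally absolutely continuous on $(0,\infty)$, and that $xf$ and $x^2f'$ are square integrable. Put $P=\|xf\|^2$ and $Q=\|x^2f'+\frac32xf\|^2$. With its best bandwidth constant, each of the estimators (4.1), B-S and Weibull satisfies*

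$$n^{4/3}\{\operatorname{MISE}(F_n)-\operatorname{MISE}(\hat F_n)\}\to\frac34\Big[\frac{\epsilon^2(EX_1)^4}{9\{Q+(\kappa-3/2)^2P\}}\Big]^{1/3},\tag{4.2}$$

*where $(\kappa,\epsilon)$ equals $(3/2,\,1)$, $(1,\,3/\pi)$ and $(0,\,18\pi^{-2}\log^22)$, respectively. For every such $f$, the limit (4.2) is strictly largest for (4.1) and strictly smallest for the Weibull estimator.*

**Proof:** All three kernels have the form $Y=ye^\Lambda$. Let $U$, $N$ and $Z$ be uniform on $[-1,1]$, standard normal and standard exponential, respectively. The three choices of $\Lambda$ are

$$2\log(1+thU/2),\qquad2\operatorname{arcsinh}(thN/2),\qquad\log\Gamma(1+th)-th\log Z .$$

The smoothing parameter of [14] is $(th)^2$ for the B-S kernel and $th$ for the Weibull kernel. In each case, with $\Lambda'$ an independent copy of $\Lambda$,

$$h^{-2}E\Lambda\to\nu,\qquad h^{-2}E\Lambda^2\to2\alpha,\qquad h^{-2}E|\Lambda|^3e^{|\Lambda|}\to0,\qquad(2h)^{-1}E|e^\Lambda-e^{\Lambda'}|\to\gamma .$$

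The respective values of $(\nu,\alpha,\gamma)$ are

$$(-t^2/12,\ t^2/6,\ t/3),\qquad(0,\ t^2/2,\ t/\sqrt\pi),\qquad(\pi^2t^2/12,\ \pi^2t^2/12,\ t\log2).$$

The map $\lambda\mapsto1-F(xe^{-\lambda})$ is twice continuously differentiable into $L^2$. Its first two derivatives at zero are $xf$ and $-x(xf)'$, and their norms at $\lambda$ are $e^{\lambda/2}$ times their norms at zero. Taylor's formula therefore gives

$$B_nf\to\alpha(x^2f'+\kappa xf)\quad\text{in }L^2,\qquad\kappa=1-\nu/\alpha .$$

In (2.1) we have $\int\beta=-EX_1\,(Ee^\Lambda-1)=O(h^2)$ and $\langle\beta,1-F\rangle=O(h^2)$. Also $\int K_n(1-K_n)\,dx=\frac y2E|e^\Lambda-e^{\Lambda'}|$. Hence $V_n(f)\to\gamma EX_1$.

The estimators are thus regular, with $a=\alpha x^2$, $b=\kappa\alpha x$ and $c=\gamma x$. Put $\epsilon=3\gamma^2/(2\alpha)$. Condition (A) means $\epsilon=1$, so Theorem 2.1 shows that (4.1) is admissible.

The function $x^3f^2$ has an integrable derivative, so it has limits at $0$ and $\infty$. Both limits are zero because $P<\infty$. Therefore

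$$\langle x^2f'+\tfrac32xf,\,xf\rangle=\tfrac12\int(x^3f^2)'\,dx=0,$$

and $\|x^2f'+\kappa xf\|^2=Q+(\kappa-3/2)^2P$. Formula (2.9) now gives (4.2). The ranking follows because $P>0$, $Q>0$ (as $x^{-3/2}$ is not integrable), and $1>3/\pi>18\pi^{-2}\log^22$. □

Thus the advantage of the B-S kernel over the Weibull kernel, observed in [14], holds asymptotically for every distribution covered by the proposition. For $f\propto x^{k-1}e^{-x^p}$ one finds $Q/P=p(2k+1)/4$. For a lognormal density whose logarithm has standard deviation $s$, one finds $Q/P=1/(2s^2)$. Table 2 evaluates (4.2) from these formulas. Both ratios are unbounded as $s\to\infty$.

**Table 2:** Limiting gain of (4.1) over $F_n$, divided by the limiting gain of each published estimator.

| Distribution | Relative to B-S | Relative to Weibull |
|---|---|---|
| Gamma, shape 0.6 | 1.17 | 1.88 |
| Gamma, shape 4 | 1.07 | 1.38 |
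| Half-normal | 1.09 | 1.48 |
| Lognormal, $s=0.75$ | 1.12 | 1.66 |
| Lognormal, $s=2$ | 1.49 | 2.91 |

### 4.2. Kernels in higher dimensions

Let $f$ be the standard normal density in dimension $d\ge5$, and take $\tau=(d-4)/2$. As $r_0\downarrow0$, the right side of (3.3) tends to

$$-\frac{(d-4)^2}4\int f^2\{1+2(d-2)|x|^{-4}\}\,dx=-\frac{d^2-16}4\|f\|^2 .$$

Since $\|\Delta f\|^2=d(d+2)\|f\|^2/4$, the shift (3.1) multiplies the limiting integrated squared bias by a factor that tends to

$$\frac{2d+16}{d(d+2)} .$$

For $d=10$ this factor is $0.3$. With optimal bandwidth constants, the sample size needed for a given asymptotic MISE is then multiplied by $0.3^{d/4}\approx0.05$. As for the James–Stein estimator, this example is favourable because the density is centred at the point of shrinkage. Theorem 3.1 guarantees a strict improvement wherever the density is located.

## 5. CONCLUSION AND DISCUSSION

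We have determined which regular kernel estimators of a distribution function on $[0,\infty)$ are admissible to second order among all probability kernels. The condition on the local shape is the familiar one. The conditions at the ends of the support exclude seven published asymmetric kernels and lead to the estimator (4.1). For densities, the Epanechnikov estimator cannot be uniformly improved by any probability kernel in dimensions one to four, and it can be in every higher dimension.

These results are asymptotic, and they concern non-random probability kernels. Signed kernels can give gains of larger order for smooth distributions (Chacón *et al.* [3]), and so can data-dependent shifts. Neither is among our competitors. We also leave open whether the Epanechnikov estimator remains admissible for $d\le3$ when the competing kernels are non-negative but need not integrate to one. Remark 3.1 shows that it does not for $d=4$.
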